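# Exact Uniform Rates in Kernel Regression for $\tilde\rho$-mixing Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $(X_t,Y_t)$ be strictly stationary, with $\tilde\rho(k)<1$ for some $k$, $E|Y|^b<\infty$ for some $b\ge2$, and $E(Y^2|X)$ bounded. Consider the Nadaraya–Watson estimate with bandwidth $h_n$ and a nonnegative, polynomially decaying Hölder kernel that is positive at the origin. Uniformly on growing balls where the design density is at least $\gamma_n$, its stochastic error is almost surely

$$O\big(\sqrt{\ell_n/N_n}\big)+o\big(n^{1/b}/N_n\big),\qquad N_n=n\gamma_nh_n^d,\qquad \ell_n=\log n+\frac{\log^2n}{\log(1/\tilde\rho(\lceil\sqrt n\rceil))},$$

provided that $N_n/\log^2n\to\infty$. Both terms are sharp in the worst case. For coefficients bounded by a constant or by a regular, slowly decreasing sequence, and under mild conditions on the design, we also find the best rate that any estimator can guarantee for bounded responses and Lipschitz regression functions. Without decay, the classical factor $\log n$ becomes $\log^2n$.

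**Keywords:** Kernel estimate, Regression, $\tilde\rho$-mixing, Minimax rate.

**Mathematics Subject Classifications:** 62G08, 62G20, 60E15.

## 1. Introduction

We observe the first $n$ terms of a strictly stationary sequence $(X_t,Y_t)$ in $\mathbb R^d\times\mathbb R$, with generic term $(X,Y)$. Write $K_{x,h}(z)=K((x-z)/h)$ for a kernel $K$. The estimate of $r(x)=E(Y|X=x)$ due to Nadaraya (1964) and Watson (1964) is

$$r_{n,h}(x)=\sum_{t=1}^nY_tK_{x,h}(X_t)\Big/\sum_{t=1}^nK_{x,h}(X_t),\qquad r_n=r_{n,h_n},$$

with $0/0=0$. We study its largest error on balls $C_n=\{x:\|x\|\le c_n\}$ on which the density of $X$ is at least $\gamma_n$.

For independent data, uniform rates go back to Mack and Silverman (1982), and Stone (1982) found the minimax rate. Einmahl and Mason (2005) obtained sharp rates on fixed compact sets, uniformly in the bandwidth. Mixing sequences were treated by Roussas (1990) and Peligrad (1992), among others. Hansen (2008) bounded the stochastic error on expanding sets by $\gamma_n^{-1}\sqrt{\log n/(nh_n^d)}$ under polynomial strong mixing. Extensions to heterogeneous data are due to Kristensen (2009) and, for fixed designs, Matsuoka and Torrent (2026).

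The $\tilde\rho$-mixing condition requires no decay of the coefficients. Under it, Arfi (2011) stated the almost sure convergence of $r_n$ uniformly on $C_n$, without a rate. The usual tools are the moment inequalities of Bryc and Smolenski (1993), Peligrad and Gut (1999) and Utev and Peligrad (2003). Applied at a fixed order, they lose a power of $n$ in a uniform bound.

Our aim is to determine the rate. Theorem 3.1 gives an upper bound that is explicit in the mixing coefficients and uniform in the point and the bandwidth. Theorem 3.2 shows that, once the bias is controlled, $\liminf n^{1-1/b}\gamma_nh_n^d>0$ is the exact condition guaranteeing Arfi's conclusion for Parzen–Rosenblatt kernels in our class. Theorem 3.3 shows that no estimator avoids the additional logarithmic factor in the worst case. It concerns constant or regular, slowly decreasing bounds on the coefficients, and design densities with Lipschitz logarithm.

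## 2. Preliminaries and Assumptions

Let $\rho(\mathcal A,\mathcal B)$ be the supremum of the correlations between a variable in $L_2(\mathcal A)$ and a variable in $L_2(\mathcal B)$. With $\mathcal F_S=\sigma((X_t,Y_t),t\in S)$, put

$$\tilde\rho(k)=\sup\{\rho(\mathcal F_S,\mathcal F_{S'}):S,S'\text{ finite},\ \operatorname{dist}(S,S')\ge k\}.$$

**Definition 2.1.** The process is $\tilde\rho$-mixing if $\tilde\rho(k_0)<1$ for some $k_0$.

Our assumptions are as follows.

**A1** The process $(X_t,Y_t)$ is strictly stationary and $\tilde\rho$-mixing.

**A2** $E|Y|^b<\infty$ for some $b\ge2$, and $E(Y^2|X)\le V$ a.s. for a constant $V$.

**A3** $0\le K\le1$ and $K(0)>0$. For some $L_K$ and $\alpha\in(0,1]$, we have $|K(u)-K(v)|\le L_K\|u-v\|^\alpha$ and $K(u)\le L_K\|u\|^{-\alpha}$.

**A4** $h_n\to0$, and $X$ has a density $f$. For large $n$, $c_n\ge1$ and $f\ge\gamma_n>0$ on $C_n$.

**A5** $r$ is Lipschitz. Either $K$ has compact support, in which case we put $s=\infty$, or $f$ is bounded and $\int\|u\|^sK(u)\,du<\infty$ for some $s\ge1$.

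We write

$$N_n(x,h)=nEK_{x,h}(X),\qquad \bar r_h(x)=\frac{E[YK_{x,h}(X)]}{EK_{x,h}(X)},\qquad N_n=n\gamma_nh_n^d,$$

$$\ell_n=\log n+\frac{\log^2n}{\log(1/\tilde\rho(\lceil\sqrt n\rceil))}.$$

The last fraction is zero if the coefficient vanishes. Under A1, $\log n\le\ell_n=O(\log^2n)$. The letters $C,c$ denote positive constants that may change between occurrences.

We use the Hewitt–Savage zero-one law and three other classical facts.

- (Bonami, 1970.) For independent random signs $\epsilon_i$, real numbers $z_i$ and $p\ge2$, we have $\|z_0+\sum_{i\ge1}\epsilon_iz_i\|_p^2\le z_0^2+(p-1)\sum_{i\ge1} z_i^2$.
- (Efron and Stein, 1981; Steele, 1986.) A square integrable function $G$ of independent variables satisfies $\operatorname{Var}G\le\sum_vE\operatorname{Var}_vG$, where $\operatorname{Var}_v$ is the variance in the $v$th variable. The countable case follows by martingale convergence.
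- (Matoušek, 2002, Section 6.1.) A family of $m\ge1$ affine functions on $\mathbb R^{d+1}$ has at most $C(d)m^{d+1}$ sign vectors in $\{-,0,+\}^m$.

## 3. Main Results

**Theorem 3.1.** *Assume A1 to A3. There is a constant $A$ such that, almost surely, for every $\varepsilon>0$ and all sufficiently large $n$,*

$$|r_{n,h}(x)-\bar r_h(x)|\le A\sqrt{\frac{\ell_n}{N_n(x,h)}}+\frac{\varepsilon n^{1/b}}{N_n(x,h)}\tag{3.1}$$

*simultaneously for all $x\in\mathbb R^d$ and $h>0$ with $N_n(x,h)\ge A\log^2n$. If A4 and A5 also hold and $N_n/\log^2n\to\infty$, then*

$$\sup_{x\in C_n}|r_n(x)-r(x)|=O\Big(h_n\gamma_n^{-1/s}+\sqrt{\ell_n/N_n}\Big)+o\big(n^{1/b}/N_n\big)\quad a.s.\tag{3.2}$$

*If $Y$ is bounded, both bounds also hold with $\ell_n$ replaced by $\log^2n$ and the last term deleted.*

**Theorem 3.2.** *(i) Assume A1 to A5 and $h_n\gamma_n^{-1/s}\to0$. Then $\sup_{C_n}|r_n-r|\to0$ a.s. if*

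$$\liminf_{n\to\infty}n^{1-1/b}\gamma_nh_n^d>0.\tag{3.3}$$

*For bounded $Y$, the condition $N_n/\log^2n\to\infty$ can replace (3.3).*

*(ii) Let $K$ be integrable and satisfy A3 and $\|u\|^dK(u)\to0$ as $\|u\|\to\infty$. Let $b\ge2$, and let $h_n\to0$, $\gamma_n\to0$ and $v_n$ be positive sequences with $\liminf v_n(1+N_n)n^{-1/b}=0$. There exist radii $c_n\to\infty$ and an i.i.d. sequence satisfying A2 and A4, with $r=0$ and with $f$ and each of its derivatives bounded, such that*

$$\limsup_{n\to\infty}v_n^{-1}\sup_{C_n}|r_n-r|=\infty\quad a.s.$$

The choice $v_n=1$ shows that (3.3) is necessary for consistency over the whole model. Part (ii) also shows that no specified rate can replace the $o(\cdot)$ in (3.2).

For the next result, fix a nonincreasing sequence $\rho_k\in(0,1)$ such that

$$\lambda_k:=\log(1/\rho_k)=o(\log k),\qquad\lambda_{k^2}=O(\lambda_k),$$

and put $\ell_n^*=\log^2n/\lambda_n$. A constant sequence gives $\ell_n^*\asymp\log^2n$, and $\rho_k=1/\log(k+2)$ gives $\ell_n^*\sim\log^2n/\log\log n$.

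Fix also a positive density $f$ with Lipschitz logarithm, such as a Laplace or Student density, and nondecreasing radii $c_n\ge1$. Put $\gamma_n=\min_{C_n}f$. Let $\mathcal P$ be the class of strictly stationary processes for which $\tilde\rho(k)\le\rho_k$ for all $k\ge1$, $X$ has density $f$, $|Y|\le1$, and $r$ is 1-Lipschitz. On this class $\ell_n=O(\ell_n^*)$.

**Theorem 3.3.** *Let $K$ satisfy A3 and have compact support. Let $\mathcal N$ be any infinite set of positive integers.*

*(i) Suppose that $h_n=O(n^{-a})$ for some $a>0$ and that $N_n\to\infty$. Some process in $\mathcal P$ with $r=0$ satisfies*

$$\limsup_{n\in\mathcal N}\frac{\sup_{C_n}|r_n-r|}{\min(1,\sqrt{\ell_n^*/N_n})}>0\quad a.s.$$

*(ii) Suppose that $n\gamma_n$ grows at least like a positive power of $n$, and put $\psi_n=(\ell_n^*/(n\gamma_n))^{1/(d+2)}$. With $h_n=\psi_n$, every process in $\mathcal P$ satisfies $\sup_{C_n}|r_n-r|=O(\psi_n)$ a.s. Conversely, for every sequence of estimators $\hat r_n$, some process in $\mathcal P$ satisfies*

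$$\limsup_{n\in\mathcal N}\psi_n^{-1}\sup_{C_n}|\hat r_n-r|>0\quad a.s.$$

Thus, if one knows only that $\tilde\rho(1)\le\rho$, the optimal rate on a fixed ball is $(\log^2n/n)^{1/(d+2)}$, however small $\rho>0$ is. For independent data it is $(\log n/n)^{1/(d+2)}$. Part (i) also shows that the threshold $\log^2n$ in Theorem 3.2(i) is sharp.

**Remark 3.1.** When the mixing assumption is read as applying to the pairs, the hypotheses of Arfi (2011, Theorem 2.1) imply A1 to A5 with $s=2$, after multiplying $K$ by a constant. They also imply $h_n\gamma_n^{-1/2}\to0$. Theorem 3.2 needs neither smoothness of $f$, nor symmetry of $K$, nor his truncation sequence $y_n$.

His bandwidth conditions, as printed, do not imply (3.3). They allow $d=1$, $b=10$, $h_n=n^{-0.7}$, $\gamma_n=n^{-0.4}$ and $y_n=n^{0.25}$. For these values Theorem 3.2(ii), with the Gaussian kernel, gives a counterexample. So (3.3) has to be added to that statement.

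**Remark 3.2.** For independent data, (3.1) gives the rate $\sqrt{\log n/(nh^d)}$ on a fixed ball where $f$ is bounded below, as soon as $nh^d\ge cn^{2/b}/\log n$. Einmahl and Mason (2005, Theorem 2) require $nh^d\ge cn^{2/b}(\log n)^{1-2/b}$ and a bounded conditional moment of order $b>2$. On the other hand, they allow discontinuous and signed kernels, and their logarithmic factor is smaller when $h$ decreases more slowly than every power of $n$.

## 4. Preliminary Results

For a function $g$ of $(X,Y)$, let $S_n(g)=\sum_{t\le n}(g(X_t,Y_t)-Eg)$. When the denominator is positive,

$$r_{n,h}(x)-\bar r_h(x)=\frac{S_n(YK_{x,h})-\bar r_h(x)S_n(K_{x,h})}{N_n(x,h)+S_n(K_{x,h})}.\tag{4.1}$$

The first lemma is a Rosenthal inequality in which the growth of the constants with $p$ is explicit.

**Lemma 4.1.** *Let $\xi_1,\dots,\xi_n$ be bounded and centered. Suppose that $\rho(\sigma(\xi_i,i\in S),\sigma(\xi_i,i\notin S))\le\rho\le\rho_0<1$ for every $S$. Put*

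$$T=\sum\xi_i,\qquad Q=\Big(\sum\xi_i^2\Big)^{1/2},\qquad\xi^*=\max|\xi_i|,\qquad q=p+\frac{p^2}{\log(1/\rho)}.$$

*With $C$ depending only on $\rho_0$,*

$$\|T\|_p\le C\sqrt q\,\|Q\|_p\qquad(p\ge2),\tag{4.2}$$

$$\|T\|_p\le C\big(\sqrt q\,\|Q\|_2+q\|\xi^*\|_p\big)\qquad(p\ge4).\tag{4.3}$$

**Lemma 4.2.** *Assume A1. Let $|g|\le M$ and $\sigma^2=nEg^2$. For all $n\ge1$ and $p\ge4$,*

$$E|S_n(g)|^p\le nP(g\ne0)\,[C(p\sigma+p^2M)]^p.\tag{4.4}$$

*For every $B\ge1$ there are $C(B)$ and $n_0$ such that, for $n\ge n_0$,*

$$P\Big(|S_n(g)|>C(B)\big(\sigma\sqrt{\ell_n}+M\log^4n\big)\Big)\le n^{-B}.\tag{4.5}$$

*The constants do not depend on $g$, $n$ or $p$.*

**Lemma 4.3.** *Assume A3. Let $W$ be a function of $Y$ with $0\le W\le M$ and $E(W^2|X)\le V$. Let $m\ge1$ and $H\ge2$ be integers with $mP(W\ne0)\le H$. There is a family of at most $H^{A_0}$ pairs $(j,g)$, with $j\le m$, $g:\mathbb R^d\to[0,1]$ Borel and $A_0=A_0(d,K)$, having the following property. For all $n\le m$, $x$ and $h$, two of the pairs satisfy*

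$$S_{j_-}(Wg_-)-2M\le S_n(WK_{x,h})\le S_{j_+}(Wg_+)+2M,$$

$$mE(Wg_\pm)^2\le VN_m(x,h)+M^2.$$

*If $H=m$, one may take $j_\pm=n$.*

**Lemma 4.4.** *Assume A1 to A3. Almost surely, for every $\varepsilon>0$ and all sufficiently large $n$,*

$$|S_n(YK_{x,h})|\le C\sqrt{\ell_nN_n(x,h)}+\varepsilon n^{1/b}\quad\text{for all }x,h.\tag{4.6}$$

*If $Y$ is bounded, then also, almost surely for large $n$,*

$$|S_n(YK_{x,h})|\le C\big(\sqrt{N_n(x,h)}\log n+\log^2n\big)\quad\text{for all }x,h.\tag{4.7}$$

Theorem 3.3 uses processes in which the conditional mean in small cells is raised for long periods of time. For $i$ in a countable set, take:

- pairwise disjoint Borel sets $D_i\subset\mathbb R^d$, called cells, and Borel functions $0\le\varphi_i\le1_{D_i}$;
- integers $n_i,J_i\ge1$;
- numbers $0<\pi_i\le1/4$ and $0<\delta_i\le1/(2J_i)$.

Let the hidden variables $\eta_{i,\tau},\Theta_{i,\tau}$, $\tau\in\mathbb Z$, be independent. Here $\eta_{i,\tau}$ is Bernoulli with mean $1/(2n_i)$, and $P(\Theta_{i,\tau}=j)$ is proportional to $\pi_i^j$ for $0\le j\le J_i$. Put

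$$\Pi=\{(i,\tau):\eta_{i,\tau}=1,\ \eta_{i,\tau'}=0\text{ for }\tau-2n_i<\tau'<\tau\}.$$

For fixed $i$, the intervals $[\tau,\tau+2n_i)$ with $(i,\tau)\in\Pi$ are disjoint. Set $\theta_{i,t}=\Theta_{i,\tau}$ on such an interval and $\theta_{i,t}=0$ elsewhere. Then $\bar\theta_i:=E\theta_{i,t}\le\pi_i/(1-\pi_i)\le1/3$. We may *freeze* any fixed set of cells. Freezing cell $i$ means replacing $\theta_{i,t}$ by $J_i$ for all $t$, without changing $\bar\theta_i$.

Given the hidden variables, let the pairs $(X_t,Y_t)$ be independent, with $X_t$ of density $f$, and with $Y_t\in\{-1,1\}$ of conditional mean $m_t(X_t)$, where

$$m_t=\sum_i\delta_i(\theta_{i,t}-\bar\theta_i)\varphi_i,\qquad|m_t|\le1/2.$$

This process is strictly stationary, the $X_t$ are i.i.d., and $r=\sum_{i\text{ frozen}}\delta_i(J_i-\bar\theta_i)\varphi_i$.

**Lemma 4.5.** *For this process and every $k\ge1$,*

$$\tilde\rho(k)\le10\sup_{i:\,4n_i>k}\pi_i\exp\big(3n_i\delta_i^2P(X\in D_i)\big),$$

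*where an empty supremum is zero.*

## 5. Proofs

### Proof of Lemma 4.1

The use of random signs to split the indices comes from Bradley (1992) and Bryc and Smolenski (1993). Applying an $L_2$ inequality to powers, as in Step 2, is in the spirit of the extrapolation argument of Matoušek (1997).

Take independent random signs $\epsilon_i$, independent of $\xi$, and put $U_\pm=T\pm\sum\epsilon_i\xi_i$. These two variables have the same law. Given the signs, they are twice the sums of the $\xi_i$ over two complementary sets. Since $E(U_+U_-|\xi)=T^2-Q^2$, the hypothesis gives $ET^2-EQ^2\le\rho(ET^2+EQ^2)$. This is the known variance bound

$$ET^2\le\Gamma EQ^2,\qquad\Gamma=(1+\rho_0)/(1-\rho_0).\tag{5.1}$$

To prove (4.2), assume $\|Q\|_p\le1$. Put

$$w=\min(p,\log(1/\rho)),\qquad w_0=\min(2,\log(1/\rho_0)),\qquad\beta=(1-e^{-w_0/2})/2.$$

Then $w\ge w_0$, $\rho\le e^{-w}$ and $p^2/w\le q$.

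*Step 1.* We show that

$$P(|T|>C\sqrt w)\le\beta e^{-w/2}.\tag{5.2}$$

For $w$ below any fixed constant this follows from (5.1), so we may assume that $w$ is large. Put $L=\lfloor w/4\rfloor$. Choose $D\ge e$ so that $\pi:=\Gamma/D^2$ satisfies $32\pi\le e^{-4}$, and let $y=D/\sqrt L$.

Give each index one of $4L$ colours, independently and uniformly, and let $T_j$ be the sum over colour $j$. Call a colour light if the sum of the $E\xi_i^2$ over it is at most $1/L$. Fewer than $L$ colours fail to be light.

Fix the colouring and $L$ light colours. For each of them, $P(|T_j|>y)\le\pi$ by (5.1). If $x_l$ is the probability that the first $l$ of these events all occur, then

$$x_{l+1}\le\pi x_l+\rho\sqrt{\pi x_l}\le2\pi x_l+\rho^2/4.$$

Hence $x_L\le(2\pi)^L+\rho^2$.

Now fix $\xi$ in the event $\mathcal E=\{|T|>8Ly,\ Q\le e\}$. Under the random colouring, $T_j$ has mean $T/(4L)$ and variance at most $e^2/(4L)$. So $|T_j|\le y$ has probability at most $e^2/(4D^2)\le1/4$. By Markov's inequality, with probability at least $1/2$ there are $2L$ colours with $|T_j|>y$, and at least $L$ of them are light. Fubini's theorem and a union bound over sets of colours give

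$$P(\mathcal E)\le2\cdot16^L\big((2\pi)^L+\rho^2\big)\le(2e^4+2)e^{-w}.$$

Since $P(Q>e)\le e^{-p}\le e^{-w}$, we obtain (5.2) for large $w$.

*Step 2.* The bound (5.2) applies to every subfamily. Hence there is $t_0=C\sqrt w$ such that, given the signs, each of the events $|U_\pm|>t_0$ has probability at most $\beta e^{-w/2}$. Let $m=p/2$ and $\phi(u)=|u|^m1_{\{|u|>t_0\}}$. Then

$$|U_+U_-|^m\le\phi(U_+)\phi(U_-)+t_0^m(|U_+|^m+|U_-|^m).$$

Given the signs, bound the covariance of $\phi(U_+)$ and $\phi(U_-)$ by the hypothesis, and their means by the Cauchy–Schwarz inequality. Averaging over the signs gives

$$E|U_+U_-|^m\le(\rho+\beta e^{-w/2})E|U_+|^p+2t_0^m(E|U_+|^p)^{1/2}.$$

Put $z=\|T\|_p^2$. By Jensen's inequality, $E|U_+U_-|^m\ge E|T^2-Q^2|^m\ge(z-1)_+^m$. By Bonami's inequality, $E|U_+|^p\le E(T^2+pQ^2)^m\le(z+p)^m$. Therefore

$$\Big(\frac{(z-1)_+}{z+p}\Big)^m\le\rho+\beta e^{-w/2}+2\Big(\frac{t_0}{\sqrt{z+p}}\Big)^m.$$

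If $\sqrt{z+p}\le2et_0/\beta$, then $z\le Cw\le Cq$. Otherwise the right side is at most $e^{-w}+2\beta e^{-w/2}\le e^{-w/2}$, so $z-1\le e^{-w/p}(z+p)$. Since $1-e^{-w/p}\ge w/(2p)$, this gives $z\le3p^2/w\le3q$. Thus (4.2) holds.

*Step 3.* Apply (4.2) with exponent $p/2$ to the variables $\xi_i^2-E\xi_i^2$. Their square function is at most $\xi^*Q+\|\xi^*\|_2\|Q\|_2$, so

$$\|Q\|_p^2\le\|Q\|_2^2+C\sqrt q\,\|\xi^*\|_p\|Q\|_p.$$

Hence $\|Q\|_p\le\|Q\|_2+C\sqrt q\,\|\xi^*\|_p$, and (4.3) follows. ∎

### Proof of Lemma 4.2

Put $\mu=nP(g\ne0)$ and $\xi_t=g(X_t,Y_t)-Eg$. Then $\|\xi^*\|_p\le2M\mu^{1/p}$. Since $\sigma^2\le M^2\mu$, we also have

$$\sigma\le\sigma^{1-2/p}M^{2/p}\mu^{1/p}\le(\sigma+M)\mu^{1/p}.$$

Apply (4.3), with $q\le Cp^2$, to each residue class modulo $k_0$. This proves (4.4). In the same way, (5.1) gives $ES_n(g)^2\le C\sigma^2$.

For (4.5), take $n$ so large that $\lceil\sqrt n\rceil\ge k_0$ and $p:=B\log n\ge4$. Cut $\{1,\dots,n\}$ into consecutive blocks of length $\lceil\sqrt n\rceil$, the last one possibly shorter. Let $Z_i$ be the centered block sums. The bounds just proved give

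$$\sum EZ_i^2\le C\sigma^2,\qquad\big\|\max|Z_i|\big\|_p\le Cn^{1/p}(p\sigma n^{-1/4}+p^2M),$$

and $n^{1/p}\le e$. Apply (4.3) separately to the odd and the even blocks, with $\rho=\tilde\rho(\lceil\sqrt n\rceil)$ and $q\le B^2\ell_n$. Since $\ell_n=O(\log^2n)$,

$$\|S_n(g)\|_p\le C(B)\big(\sigma\sqrt{\ell_n}+\sigma n^{-1/4}\log^3n+M\log^4n\big).$$

The first term absorbs the second, and Markov's inequality gives (4.5). ∎

### Proof of Lemma 4.3

The measure $\nu(D)=mE[W1_D(X)]/M$ has total mass at most $H$. By A3 there are real numbers $u_1<\dots<u_J$, with $J\le CH^{2/\alpha}$, having the following property. The hyperplanes on which some coordinate equals some $u_j$ cut $\mathbb R^d$ into closed boxes, bounded or not, on each of which $K$ oscillates by at most $1/(2H)$.

On the $i$th axis choose at most $CJH$ quantiles $z_{i,l}$ of the $i$th marginal of $\nu$, so that each complementary open interval has marginal mass at most $1/(2dJ)$. Classify the pairs $(x,h)$ by the signs of all the numbers $x_i-hu_j-z_{i,l}$. These are affine functions of $(x,h)$, so there are at most $C(J^2H)^{d+1}$ classes.

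For a given class, let $g_-$ and $g_+$ be the infimum and the supremum of its functions $K_{x,h}$. They are semicontinuous, hence Borel. Within the class, each number $x_i-hu_j$ either equals a fixed quantile or stays in a fixed open interval. Call $z\in\mathbb R^d$ exceptional if, for some $i,j$, its $i$th coordinate lies in that interval. The exceptional set has $\nu$-measure at most $1/2$. For every other $z$, the point $(x-z)/h$ stays in one box, so $g_+(z)-g_-(z)\le1/(2H)$. Thus $\int(g_+-g_-)\,d\nu\le1$, that is,

$$mE[W(g_+-g_-)]\le M.\tag{5.3}$$

It follows that $mE(Wg_\pm)^2\le mE[W^2K_{x,h}]+M^2\le VN_m(x,h)+M^2$.

Finally, divide $\{1,\dots,m\}$ into at most $H$ intervals of diameter less than $m/H$. Let $j_-\le n\le j_+$ be the endpoints of the one containing $n$. The uncentered sums increase with $j$ and with $g$. Changing $g$ alters the centering by at most $M$, by (5.3). Changing $j$ alters it by at most $(m/H)EW\le M$. This gives the two-sided bound. If $H=m$, the intervals are singletons. ∎

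### Proof of Lemma 4.4

By treating positive and negative parts separately, we may assume $Y\ge0$.

If $Y$ is bounded, use Lemma 4.3 with $W=Y$ and $H=m=n$. Apply (4.4) to each function of the family, with $p=(A_0+3)\log n$. Markov's inequality and the Borel–Cantelli lemma give (4.7).

For (4.6), let $2^{k-1}<n\le m=2^k$, $u=m^{1/b}$ and $L=\lceil5\log_2k\rceil$. Fix $l_0\ge1$. For large $k$,

$$Y=Y1_{\{Y>2^{-l_0}u\}}+\sum_{l=l_0}^{L-1}W_{k,l}+Y1_{\{Y\le2^{-L}u\}},\qquad W_{k,l}=Y1_{\{2^{-l-1}u<Y\le2^{-l}u\}}.$$

Put $\mu_{k,l}=2^kP(Y>2^{-l-1}2^{k/b})$. Summing a geometric series gives

$$\sum_k\mu_{k,l}\le2^{1+(l+1)b}EY^b\le H_l,\tag{5.4}$$

where $H_l$ is an integer with $2\le H_l\le C2^{lb}$.

*Large values.* By (5.4), almost surely for large $k$, none of $Y_1,\dots,Y_m$ exceeds $2^{-l_0}u$. The corresponding centering term is at most

$$m(2^{-l_0}u)^{1-b}E\big[Y^b1_{\{Y>2^{-l_0}u\}}\big]=o(u).$$

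*Intermediate values.* For all $k,l\ge1$, apply Lemma 4.3 to $W=W_{k,l}$, with $M=2^{-l}u$ and $H=H_l$. Let $p=Bl$ with $B\ge4$. By (4.4), each pair $(j,g)$ of the family satisfies

$$P\Big(|S_j(Wg)|>C\big(p\sqrt{mE(Wg)^2}+p^2M\big)\Big)\le\mu_{k,l}e^{-Bl}.$$

By (5.4), the sum of these probabilities over all pairs and all $k,l$ is at most $\sum_lH_l^{A_0+1}e^{-Bl}$. This is finite for large $B$. Hence, almost surely for large $k$, and for all $l\ge1$, $n\le m$, $x$ and $h$,

$$|S_n(W_{k,l}K_{x,h})|\le C\big(l\sqrt{N_m(x,h)}+l^22^{-l}u\big).$$

The intermediate values therefore contribute at most

$$CL^2\sqrt{N_n(x,h)}+Cu\sum_{l\ge l_0}l^22^{-l}.$$

Here $C$ does not depend on $l_0$, and $L^2=O((\log\log n)^2)=o(\sqrt{\ell_n})$.

*Small values.* For each $n$, apply Lemma 4.3 to $Y1_{\{Y\le2^{-L}u\}}$, with $M=uk^{-5}$ and with both integers of that lemma equal to $n$. Then use (4.5) with $B=A_0+2$. By the Borel–Cantelli lemma, this part eventually contributes at most

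$$C\sqrt{\ell_nN_n(x,h)}+CM\log^4n=C\sqrt{\ell_nN_n(x,h)}+o(u).$$

Since $u\le2n^{1/b}$ and $l_0$ is arbitrary, (4.6) follows. ∎

### Proof of Lemma 4.5

Let $\kappa$ be the supremum in the statement. Let $\Lambda$ collect the hidden variables of the unfrozen cells with $4n_i>k$, and let $\Lambda'$ collect the others. The variable $\theta_{i,t}$ depends only on hidden variables with $t-4n_i<\tau\le t$. So the observations on two index sets at distance at least $k$ are conditionally independent given $\Lambda$. The covariance of functions of the two sets is then the covariance of their conditional means. It suffices to prove

$$\operatorname{Var}E(F|\Lambda)\le10\kappa\operatorname{Var}F$$

for bounded functions $F$ of finitely many observations.

Put $G=E(F|\Lambda,\Lambda')$. By independence and Jensen's inequality, $\operatorname{Var}E(F|\Lambda)\le E\operatorname{Var}(G|\Lambda')$. From now on we fix $\Lambda'$ and restrict $\eta$ and $\Pi$ to the cells of $\Lambda$. Then $G=G(\mathbf a)=E_{\mathbf a}F$ is a function of the array $a_v=\Theta_v1_{\{v\in\Pi\}}$, $v=(i,\tau)$. It is enough to show that

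$$\operatorname{Var}G\le10\kappa\,E\operatorname{Var}_{\mathbf a}F.\tag{5.5}$$

*Step 1: the levels.* Let $\Theta$ have weights proportional to $\pi^j$ on $\{0,\dots,J\}$, with $\pi\le1/4$. For a function $g$ with $g(0)=0$, put $g'(j)=(g(j+1)-g(j))1_{\{j<J\}}$. Shifting the index gives

$$\|g(\Theta)\|_2\le\sqrt\pi\,\big(\|g(\Theta)\|_2+\|g'(\Theta)\|_2\big),$$

so $\operatorname{Var}g(\Theta)\le4\pi Eg'(\Theta)^2$. With $\mathbf e_v$ the unit array at $v$, the Efron–Stein inequality yields

$$\operatorname{Var}(G|\eta)\le4E\Big[\sum_{v=(i,\tau)\in\Pi,\ a_v<J_i}\pi_i\big(G(\mathbf a+\mathbf e_v)-G(\mathbf a)\big)^2\,\Big|\,\eta\Big].$$

The difference in this sum equals $E_{\mathbf a}[F(L_v-1)]$, where the likelihood ratio is

$$L_v=\prod_{\tau\le t<\tau+2n_i}(1+\zeta_{i,t}),\qquad\zeta_{i,t}=\frac{Y_t\delta_i\varphi_i(X_t)}{1+Y_tm_t(X_t)}.$$

We have $E_{\mathbf a}\zeta_{i,t}=0$ and

$$E_{\mathbf a}\zeta_{i,t}^2=\int\frac{\delta_i^2\varphi_i^2}{1-m_t^2}f\le\tfrac43\delta_i^2P(X\in D_i).$$

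Thus $\pi_iE_{\mathbf a}(L_v-1)^2\le\kappa$. For $i\ne i'$ we have $\zeta_{i,t}\zeta_{i',t}=0$, and distinct points of $\Pi$ in the same cell involve disjoint time intervals. So the variables $L_v-1$ in the sum are centered and orthogonal under $P_{\mathbf a}$. Bessel's inequality gives

$$E\operatorname{Var}(G|\eta)\le4\kappa\,E\operatorname{Var}_{\mathbf a}F.\tag{5.6}$$

*Step 2: the starting times.* Write $E(G|\eta)=\Phi(\Pi)$, where $\Phi$ is obtained by integrating over the levels. Put $\nabla_v\Phi(\Pi)=\Phi(\Pi)-\Phi(\Pi\setminus\{v\})$. For $v\in\Pi$,

$$\operatorname{Cov}(G,1_{\{\Theta_v=0\}}|\eta)=-P(\Theta_v=0)\nabla_v\Phi(\Pi).$$

These indicators are independent, and $P(\Theta_v=0)\ge3/4$. By Bessel's inequality again,

$$\sum_v(\nabla_v\Phi(\Pi))^2\le\tfrac13\operatorname{Var}(G|\eta).\tag{5.7}$$

For $v=(i,\tau)$, let $p_v=1/(2n_i)$, and let $\Pi_v^0,\Pi_v^1$ be the sets obtained by setting $\eta_v$ equal to $0$ and $1$. Write $v'\succ v$ if $v'=(i,\tau')$ with $\tau<\tau'<\tau+2n_i$. The set $\Pi_v^0$ contains at most one such $v'$, and deleting it, if present, gives $\Pi_v^1\setminus\{v\}$. Hence

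$$\big(\Phi(\Pi_v^1)-\Phi(\Pi_v^0)\big)^2\le2\big(\nabla_v\Phi(\Pi_v^1)\big)^2+2\sum_{v'\succ v}\big(\nabla_{v'}\Phi(\Pi_v^0)\big)^2.$$

For any function $\Psi\ge0$, both $p_vE\Psi(\Pi_v^1)$ and $(1-p_v)E\Psi(\Pi_v^0)$ are at most $E\Psi(\Pi)$. Also $\sum_{v:\,v'\succ v}p_v\le1$ for each $v'$. The Efron–Stein inequality and (5.7) now give

$$\operatorname{Var}\Phi(\Pi)\le\sum_vp_v(1-p_v)E\big(\Phi(\Pi_v^1)-\Phi(\Pi_v^0)\big)^2\le4E\sum_v(\nabla_v\Phi(\Pi))^2\le\tfrac43E\operatorname{Var}(G|\eta).$$

So $\operatorname{Var}G\le\frac73E\operatorname{Var}(G|\eta)$, and (5.6) gives (5.5). ∎

### Proof of Theorem 3.1

Apply (4.7) to the constant response 1. If $A$ is large, then eventually $|S_n(K_{x,h})|\le N_n(x,h)/2$ whenever $N_n(x,h)\ge A\log^2n$. Also $|\bar r_h|\le\sqrt V$. Apply Lemma 4.4 to the responses $Y$ and 1 in (4.1). This gives (3.1) and its version for bounded $Y$.

Choose $u_0>0$ such that $K(u)\ge K(0)/2$ for $\|u\|\le u_0$. For large $n$ and $x\in C_n$, the set of points of $C_n$ within $u_0h_n$ of $x$ contains a ball of radius $u_0h_n/2$. Therefore

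$$N_n(x,h_n)\ge cN_n\qquad(x\in C_n).\tag{5.8}$$

If $K$ has compact support, then $|\bar r_h(x)-r(x)|\le Ch$. In the other case of A5, Jensen's inequality and (5.8) give, for $h=h_n$ and $x\in C_n$,

$$|\bar r_h(x)-r(x)|\le C\Big(\frac{E[\|X-x\|^sK_{x,h}(X)]}{EK_{x,h}(X)}\Big)^{1/s}\le C\Big(\frac{h^{s+d}}{\gamma_nh^d}\Big)^{1/s}.$$

Combining these bounds proves (3.2) and its version for bounded $Y$. ∎

### Proof of Theorem 3.2

Part (i) follows from Theorem 3.1.

For (ii), fix a smooth, radial, radially nonincreasing function $\chi$, equal to 1 on the unit ball and to 0 outside the ball of radius 2. Given integers $n_k$, put $g_k=\gamma_{n_k}$ and define $R_k$ by $g_kR_k^d\int\chi=2^{-k}$. By the hypotheses, we can choose $n=n_k$ successively, and as large as we wish, so that $g_k\le g_{k-1}/2$, $R_k\ge\max(1,8R_{k-1})$, and

$$\sup_{\|u\|\ge R_k/(4h_n)}K(u)\le g_kh_n^d,\qquad u_k:=2^{-k}n^{1/b}\ge kv_n(1+N_n).\tag{5.9}$$

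Then $f=\sum_{k\ge1}g_k\chi(\cdot/R_k)$ is a positive density, and it and each of its derivatives are bounded. For large $n$, let $C_n$ be the largest centered ball on which $f\ge\gamma_n$. We have $c_n\to\infty$ and $c_{n_k}\ge R_k$.

The shells $\Sigma_k=\{R_k/2<\|x\|\le R_k\}$ are disjoint, and $P(X\in\Sigma_k)\ge c2^{-k}$, with $c$ depending only on $d$ and $\chi$. We may assume $n_k\ge\max(2,2^k/c)$. Since $f(z)\le2g_k$ for $\|z\|\ge R_k/4$, (5.9) implies

$$N_n(x,h_n)\le CN_n\qquad(n=n_k,\ x\in\Sigma_k).\tag{5.10}$$

Given $X\in\Sigma_k$, let $Y=\pm u_k$, with a fair sign, with total probability $1/(n_kP(X\in\Sigma_k))$. In all other cases let $Y=0$. Then $r=0$, $E|Y|^b=\sum_k2^{-kb}<\infty$, and $E(Y^2|X)\le\sup_k2^{-k}n_k^{2/b-1}/c\le1/c$.

Take i.i.d. copies and let $n=n_k$. With probability $(1-1/n)^{n-1}\ge1/e$, exactly one $t\le n$ has $X_t\in\Sigma_k$ and $Y_t\ne0$. Condition on this event, on $t$ and on $X_t=x$. The other design points have density at most $2f$. By (5.10) and Markov's inequality, the denominator of $r_n(x)$ is at most $C(1+N_n)$ with probability at least $1/2$. Given everything except the sign of $Y_t$, the numerator has modulus at least $K(0)u_k$ with probability at least $1/2$. So, by (5.9),

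$$P\Big(\sup_{C_n}|r_n|\ge ckv_n\Big)\ge\frac1{4e}\qquad(n=n_k).$$

The limit superior in the statement is therefore infinite with positive probability. This event is invariant under finite permutations of the observations, so it has probability one by the Hewitt–Savage law. ∎

### Proof of Theorem 3.3

*The processes.* Let $\varrho_n=O(n^{-a})$ be positive radii, specified below, with $a>0$. We choose the cells of Lemma 4.5 in stages. At each stage we take a large $n\in\mathcal N$ and a ball $\mathcal B\subset C_n$, disjoint from the earlier balls, on which $f\le C\gamma_n$. Here $C$ does not depend on the stage, and the radius of $\mathcal B$ is fixed before $n$ is chosen.

Such balls exist. If $c_n\to\infty$, take a unit ball in $C_n$ containing a minimizer of $f$ on $C_n$. These minimizers tend to infinity, and $\log f$ is Lipschitz. If $c_n$ is bounded, then $\gamma_n$ is bounded below, and any sequence of disjoint balls in the unit ball will do.

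For large $n$, the ball $\mathcal B$ contains $m\ge n^{a/2}$ disjoint balls $D_i$ of radius $2\varrho_n$, with centres $x_i$. They satisfy $P(X\in D_i)\le A_1\gamma_n\varrho_n^d$ for a constant $A_1$. For these cells put $n_i=n$, $\varphi_i(x)=\min(1,(2-\|x-x_i\|/\varrho_n)_+)$, and

$$\pi=\Big(\frac{\rho_{4n}}{10}\Big)^2,\qquad J=\Big\lfloor\frac{a\log n}{4\log(1/\pi)}\Big\rfloor,\qquad\delta=\min\Big\{\frac1{2J},\Big(\frac{\log(1/\pi)}{6A_1n\gamma_n\varrho_n^d}\Big)^{1/2}\Big\}.$$

We have $\log(1/\pi)\asymp\lambda_n=o(\log n)$, so $J\ge1$ for large $n$. If $4n>k$, then

$$10\pi\exp\big(3n\delta^2P(X\in D_i)\big)\le10\sqrt\pi=\rho_{4n}\le\rho_k.$$

By Lemma 4.5, $\tilde\rho(k)\le\rho_k$ for all $k\ge1$, whichever cells are frozen. Moreover,

$$\Delta_n:=\delta(J-\bar\theta_i)\asymp\min\Big\{1,\Big(\frac{\ell_n^*}{n\gamma_n\varrho_n^d}\Big)^{1/2}\Big\},\tag{5.11}$$

with constants that do not depend on the stage or, for fixed $a$, on the radii.

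Suppose that no cell of this stage is frozen. The events $\mathcal A_i=\{\theta_{i,t}=J\text{ for }1\le t\le n\}$ are then independent and equally likely. The event $\mathcal A_i$ occurs if $(i,\tau)\in\Pi$ and $\Theta_{i,\tau}=J$ for some $-n<\tau\le0$. These $n$ possibilities are disjoint, so

$$P(\mathcal A_i)\ge n\cdot\frac1{2en}\cdot\frac34\pi^J\ge\frac{n^{-a/4}}8,\qquad mP(\mathcal A_i)\ge\frac{n^{a/4}}8.\tag{5.12}$$

*Part (i).* Let $K$ vanish outside the ball of radius $R$. Take $\varrho_n=Rh_n$ and freeze no cell. Then $r=0$ and the process is in $\mathcal P$. By (5.12), some $\mathcal A_i$ occurs with probability at least $1-\exp(-n^{a/4}/8)$. Condition on the hidden variables and take the first such $i$.

The sum $Z=\sum_{t\le n}K_{x_i,h_n}(X_t)$ has independent terms in $[0,1]$, and its mean is at least $cN_n$ by (5.8). So $Z\ge cN_n/2$ except with probability $C/N_n$. Given also the design, $r_n(x_i)$ has mean $\Delta_n$, because $\varphi_i=1$ on the support of $K_{x_i,h_n}$. Its conditional variance is at most $1/Z$. By Chebyshev's inequality,

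$$P\Big(\sup_{C_n}|r_n|<\frac{\Delta_n}2\Big)\le\exp(-n^{a/4}/8)+\frac C{N_n}+\frac C{N_n\Delta_n^2}.$$

By (5.11), $N_n\Delta_n^2\asymp\min(N_n,\ell_n^*)\to\infty$. The bound does not depend on the other stages, so we can choose the stages to make it summable. The Borel–Cantelli lemma and (5.11) prove (i).

*Part (ii).* The assumption on $n\gamma_n$ gives $\psi_n=O(n^{-a})$ for some $a>0$. With $h_n=\psi_n$ we have $N_n=\ell_n^*/\psi_n^2$. Since $Y$ is bounded, (3.2) applies with $s=\infty$ and any $b\ge\max(2,1/a)$. This proves the upper bound.

For the converse, take $\varrho_n=B\psi_n$. By (5.11), $\Delta_n\asymp B^{-d/2}\psi_n$, so we can fix $B$ such that $\Delta_n\le\varrho_n$. At each stage, freeze one cell, chosen uniformly and independently of all other choices. For every outcome, $r$ is a sum of nonnegative 1-Lipschitz functions carried by disjoint cells. It is therefore 1-Lipschitz, and the process is in $\mathcal P$.

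Fix a stage and the choices at all other stages. Let $P_i$ be the law when cell $i$ of this stage is frozen, and $P_0$ the law when none of its cells is. The first $n$ observations have the same distribution under $P_i$ and under $P_0(\cdot|\mathcal A_i)$. The events

$$\mathcal E_i=\{\hat r_n(x_i)>\Delta_n/2,\ \ \hat r_n(x_j)<\Delta_n/2\text{ for all other cells }j\text{ of this stage}\}$$

are disjoint. Under $P_i$, a uniform error less than $\Delta_n/2$ forces $\mathcal E_i$. By (5.12),

$$\frac1m\sum_iP_i(\mathcal E_i)\le\sum_i\frac{P_0(\mathcal E_i)}{mP_0(\mathcal A_i)}\le8n^{-a/4}.$$

Choose the stages so that these bounds are summable. Under the joint law of the frozen cells and the observations, almost surely $\sup_{C_n}|\hat r_n-r|\ge\Delta_n/2\ge c\psi_n$ at all but finitely many stages. By Fubini's theorem, this holds almost surely for at least one deterministic choice of frozen cells. ∎
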